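\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}{\par\noindent Proof: }{\hfill$\Box$\par\medskip}
\newcommand{\PL}{P_{\mathit{Lin}}}
\newcommand{\edb}{\mathit{edb}}
\newcommand{\gr}{\mathit{gr}}
\newcommand{\DL}{\mathrm{DATALOG}^{\neg}}
\newcommand{\holds}{\mathit{holds}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\Enc}{\mathit{Enc}}

\title{On the Linear-Size Expressibility of\\ Stable Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marek and Remmel \cite{mr03} proved that one $\DL$ program, supplied with a
suitable database, has its stable models in one-to-one correspondence with the
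accepting computations of length $T$ of a given nondeterministic Turing
machine. Their program grounds to $\Theta(T^3)$ clauses, and the quasilinear
Cook--Levin theorem lowers this to $O(T\log T)$. We remove the logarithm. There
is a program of three clauses such that, for each fixed multitape machine and
each input of length at most $T$, a database of $O(T/\log T)$ facts yields such
a correspondence with $O(T)$ ground clauses. Here grounding keeps the instances
whose database atoms are true. The database and both directions of the
correspondence are computable in $O(T)$ word operations. Both size bounds are
optimal in the worst case among one-to-one codings. The same program codes $R$
steps of a fixed nondeterministic random access machine with $O(\log R)$-bit
words by $O(R\log R)$ ground clauses. For a fixed one-tape machine,
$O(S+T/\log T)$ ground clauses suffice when $S$ bounds the input length, the
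space and the number of nondeterministic choices. The construction depends on
positive recursion and gives no new bound for propositional satisfiability.
\end{abstract}

\section{Introduction}\label{intro}

An Answer Set Programming system works in two stages. A grounder turns a
program and a database into a propositional program, and a solver then looks
for the stable models \cite{gl88} of the result. To understand what such
systems can express, one needs to know which problems can be coded and also how
large the propositional program must be. This paper determines that size, up to
a constant factor, for one-to-one codings of time-bounded nondeterministic
computations in Stable Logic Programming (SLP).

Which problems can be coded is well understood. A search problem assigns a set
of solutions to each instance. Following Marek and Truszczy\'nski \cite{mt99},
a program $P$ solves it {\em uniformly} if each instance can be turned in
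polynomial time into a database $E$ so that a polynomial time decoding maps the
stable models of $E\cup P$ onto the solutions. Schlipf \cite{sch95} showed that
the decision problems solvable in this way are those in $\mathit{NP}$. Marek
and Remmel \cite{mr03} extended this to search problems. Their main theorem
provides one program which, for every nondeterministic one-tape machine, input
and polynomial time bound $T$, and a database computed from these, has exactly
one stable model for each accepting computation. For a fixed machine, their
database has $\Theta(T^2)$ facts, and their clause (2.3), which preserves the
unscanned cells, has $\Theta(T^3)$ instances with true database atoms.

Smaller codings can be borrowed from propositional logic. By the work of
Pippenger and Fischer \cite{pf79}, Schnorr \cite{sc78} and Cook \cite{co88},
$T$ steps of a multitape machine are described by $O(T\log T)$ clauses, and
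clauses translate into logic programs in linear size \cite{ni99}. Robson
\cite{ro91} obtained the same bound for random access machines under
logarithmic cost, which gives $O(R\log^2R)$ clauses for $R$ operations on words
of $O(\log R)$ bits. Krapivin, Przybocki and Subercaseaux \cite{kps26} have
extended Robson's theorem, up to polylogarithmic factors, to machines with
advice. Strassle and Subercaseaux \cite{ss26} reach size $O(T\log b)$, but only
by producing $2^{O(T/b)}$ formulas. They describe the improvement of
$O(T\log T)$ for a single formula as a long-standing open problem. We know of
no better published bound for SLP.

Logic programs have a resource that sets of clauses lack: the atoms of a stable
model must be derivable in some order. The resulting connection with graph
acyclicity is used in solvers \cite{gjr14}. The work closest to ours is that of
Hecher \cite{he22,he23}, who exploited the fact that an ordering of $j$ atoms
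carries $\Theta(j\log j)$ bits. In \cite{he23} he translates formulas of
treewidth $j$ into programs of treewidth $O(j/\log j)$. That translation goes
through the orderings one by one, so it saves width and does not save size.

Our goal is to use the order of derivation to save size. We give a program
$\PL$ which codes the accepting computations of length $T$ of any fixed
multitape machine one-to-one, with $O(T/\log T)$ facts and $O(T)$ ground
clauses of bounded length (Theorem \ref{main}). The theorem also gives the
dependence on the machine, and Proposition \ref{lower} gives matching lower
bounds. We then treat random access machines (Theorem \ref{ram}). For the
one-tape machines of \cite{mr03}, we show that the ground program can be
smaller than the running time if space and nondeterminism are limited (Theorem
\ref{onetape}).

The central step is that a circuit which selects and compares numbers below $N$
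can be coded with a constant number of clauses per gate, after a single outlay
of $O(N)$ clauses. Binary notation would take $\Theta(\log N)$ clauses per
gate. We combine this step with several known ideas: grouping machine steps by
table lookup \cite{hpv75}, checking memory by sorting \cite{gs89,ro91}, routing
through generalized connection networks \cite{th78}, and meta-interpretation
\cite{eflp03}. Problems with number-valued unknowns that are hard for
nondeterministic linear time go back to Grandjean \cite{gr90}; our unknowns are
propositional atoms. Since we use the sorting networks of \cite{aks83}, the
constants are large and the results are asymptotic.

\section{Technical preliminaries}\label{prel}

We write $[N]=\{0,\ldots,N-1\}$ and take logarithms to base 2. The running
times of our constructions count operations of a deterministic random access
machine on words of logarithmic length.

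A $\DL$ program is a finite set of function-free clauses
\[
a\leftarrow b_1,\ldots,b_i,\neg c_1,\ldots,\neg c_j .
\]
The {\em reduct} of a ground program by a set $X$ of atoms is obtained by
deleting the clauses that negate a member of $X$ and erasing the negative
literals of the others. The set $X$ is a {\em stable model} if it is the least
model of this reduct. The stable models of a program with variables are those
of the set of its ground instances.

A {\em database} for $P$ is a finite set $E$ of ground facts over the
extensional predicates of $P$, that is, those which occur in no head. Like the
coding of \cite{mr03}, ours is meant for a grounder of {\em domain-restricted}
programs, in which every variable occurs in a positive extensional atom of the
body. We let $\gr(P,E)$ consist of $E$ and those ground instances of clauses of
$P$ whose positive extensional atoms all lie in $E$. The omitted instances can
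never fire, so $\gr(P,E)$ and $E\cup P$ have the same stable models. We write
$|E|$ and $|\gr(P,E)|$ for the numbers of facts and clauses.

A nondeterministic Turing machine $M$ has $k$ one-way infinite tapes, a set $Q$
of states containing a start state $s_0$ and a final state $f$, a tape alphabet
$\Gamma$ with $|\Gamma|\ge2$, and a set $\delta$ of instructions. An
instruction specifies a state and $k$ scanned symbols, together with a new
state, $k$ new symbols and $k$ moves (left, right or stay). Initially the input
$\sigma$ stands at the beginning of the first tape, all other cells are blank,
and all heads scan cell 0. As in \cite{mr03}, in state $f$ exactly one
instruction applies, and it changes nothing. A {\em valid run of length $T$} is
a sequence of $T$ instructions which can be executed from the initial
configuration, keeps the heads on the tapes, and ends in state $f$. Thus valid
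runs are the accepting computations of at most $T$ steps, padded to length $T$.
We assume $T\ge\max(1,|\sigma|)$ and put
\[
\mu=|\delta|+|Q|\,|\Gamma|^k,\qquad \Lambda=(T+\mu)\log\mu .
\]
For a fixed machine, $\Lambda=\Theta(T)$.

A {\em comparator} $(i,j)$ exchanges the entries on wires $i$ and $j$ if the
first is strictly larger. A {\em sorting network} is a sequence of comparators
that sorts every input. We use two published results. First, a sorting network
on $K$ wires with $O(K\log K)$ comparators can be constructed in time
polynomial in $K$ \cite{aks83}. Second, Leighton's columnsort \cite{le85} sorts
an $h\times s$ matrix into column-major order if $h$ is even, $s$ divides $h$,
and $h\ge2s^2$. It has four rounds. Rounds one and three sort the columns.
Round two sorts the $s$ groups of positions that are congruent modulo $s$ in
column-major order. Round four sorts the $s-1$ groups formed by the lower half
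of a column and the upper half of the next. Together these results give a
network with a short description.

\begin{lemma}\label{sort}
For a power of two $n\ge2$, one can compute in time $O(n)$ a number $K\le n$, a
sorting network $A$ on $K$ wires with $O(K\log K)=O(n)$ comparators, and a list
of $O(n/K)$ $K$-tuples of wires, such that running $A$ on these tuples in turn
sorts $n$ wires.
\end{lemma}
\begin{pf}
For $n=2^a$, columnsort applies with $s=2^{\lfloor(a-1)/3\rfloor}$ and $h=n/s$.
It sorts at most $4n/h$ fixed tuples of length $h$, and $\log h\le2a/3+1$.
Applying this recursively to depth $j$ gives at most $4^jn/K$ tuples of a
length $K\le8n^{(2/3)^j}$. Choose the constant $j$ so large that the network of
\cite{aks83} on $K$ wires is constructed in time $O(n)$.
\end{pf}

\section{Uniform coding of computations by a small Logic Program}\label{code}

The program $\PL$ interprets a propositional program that is assembled from
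{\em modules}, each of which is an instance of a {\em template}. Its
extensional predicates are:

\smallskip\noindent
$\mathit{inst}(I,Y)$ for ``module $I$ is an instance of template $Y$'',\\
$\mathit{fact}(Y,V)$ for ``template $Y$ contains the fact $V$'',\\
$\mathit{rule}(Y,V,U_1,U_2,X_1,X_2)$ for ``template $Y$ contains
$V\leftarrow U_1,U_2,\neg X_1,\neg X_2$'',\\
$\mathit{link}(I,V,J,U)$ for ``atom $V$ of module $I$ follows from atom $U$ of
module $J$''.

\smallskip\noindent
Its clauses are
\begin{align*}
\holds(I,V)\leftarrow{}&\mathit{inst}(I,Y),\ \mathit{fact}(Y,V)\\
\holds(I,V)\leftarrow{}&\mathit{inst}(I,Y),\ \mathit{rule}(Y,V,U_1,U_2,X_1,X_2),\\
&\holds(I,U_1),\ \holds(I,U_2),\ \neg\holds(I,X_1),\ \neg\holds(I,X_2)\\
\holds(I,V)\leftarrow{}&\mathit{link}(I,V,J,U),\ \holds(J,U).
\end{align*}
Shorter clauses of a template are padded with an atom $\top$, which is made a
fact, and with the negation of an atom $\bot$, which heads no clause. Apart
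from this padding and the database atoms, $\gr(\PL,E)$ consists of one copy of
the appropriate template for each module and one clause for each link.

We build the database in three steps. Their correctness is proved in Section
\ref{results}.

\paragraph{Step 1. From a machine to a script.}
Let $N\ge2$ be a power of two. A {\em script of width $r$ over $[N]$} has at
most $N$ variables and is a sequence of at most $N$ {\em accesses}
$\langle\alpha;\,u\to v\rangle$. Here $u$ and $v$ are terms, the address
$\alpha$ is an $r$-tuple of terms, and a term is a variable or a member of
$[N]$. Given values in $[N]$ for the variables, we execute the accesses in
order on a memory indexed by $[N]^r$ and initially zero. The access
$\langle\alpha;\,u\to v\rangle$ writes $v$ at $\alpha$. The assignment is a
{\em solution} if every access finds its value $u$ at $\alpha$ before writing.

The first coordinate of each address will be a constant {\em tag}, and short
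addresses are padded with zeros. A script can test membership in a table $Z$.
We reserve a tag for $Z$ and begin with an access
$\langle(Z,\bar c);\,0\to1\rangle$ for each row $\bar c$. Afterwards the access
$\langle(Z,\bar x);\,1\to1\rangle$, which we abbreviate to $Z(\bar x)$, says
that $\bar x$ is a row.

Fix $M$, $\sigma$ and $T$. Define a block length $b$ and a window $W$ by
\[
\begin{array}{lll}
b=\lfloor\log T/(16\log\mu)\rfloor, & W=\{-1,0,1\} & \mbox{if }T\ge\mu^{16},\\
b=1, & W=\{0\} & \mbox{otherwise.}
\end{array}
\]
Divide time into $m=\lceil T/b\rceil$ phases, of lengths $\ell_t=b$ for $t<m$
and $\ell_m=T-(m-1)b$. For $p\ge1$, block $p$ of a tape consists of the cells
$(p-1)b,\ldots,pb-1$. Add a block 0 filled with a new symbol $\#$, which no
instruction reads. A head that begins a phase in block $p$ reads and writes
only in the blocks $p+i$ with $i\in W$, and it ends in a block $p+d$ with
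$|d|\le1$.

For $\ell\in\{b,\ell_m\}$, the table $\mathit{Step}_\ell$ has the rows
\[
\bigl(w,q,q',(o_j,o'_j,d_j,(u_{j,i},v_{j,i})_{i\in W})_{1\le j\le k}\bigr)
\]
with the following property. Start in state $q$, with head $j$ at offset
$o_j\in[b]$ in its block, and with contents
$u_{j,i}\in(\Gamma\cup\{\#\})^b$ in the block at relative position $i$. Then
$w$ is a sequence of $\ell$ instructions that can be executed, and it leads to
state $q'$ and contents $v_{j,i}$, with head $j$ at offset $o'_j$ in the block
at relative position $d_j$. The table $\mathit{Move}$ has the rows
$(p,d,p+d,(p+i)_{i\in W})$ with $1\le p\le m$, $|d|\le1$ and $p+d\ge1$.

All entries are coded by natural numbers. Block contents are read in base
$|\Gamma|+1$, with the blank as digit 0. The code of $w$ is the concatenation
of $\lceil\log\mu\rceil$-bit codes of its instructions.

The script $\Sigma_{M,\sigma,T}$ first loads the tables. It then writes block 0
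of every tape and the blocks containing $\sigma$, block $p$ of tape $j$ having
the address $(\mathit{tape}_j,p)$. For $t=1,\ldots,m$ it continues with
\[
\begin{array}{ll}
\mathit{Step}_{\ell_t}\bigl(w^t,q^{t-1},q^t,
 (o^{t-1}_j,o^t_j,d^t_j,(u^t_{j,i},v^t_{j,i})_{i})_{j}\bigr),&\\[3pt]
\mathit{Move}\bigl(p^{t-1}_j,d^t_j,p^t_j,(a^t_{j,i})_{i}\bigr)
 &\mbox{for each }j,\\[3pt]
\langle(\mathit{tape}_j,a^t_{j,i});\,u^t_{j,i}\to v^t_{j,i}\rangle
 &\mbox{for each $j$ and each }i\in W.
\end{array}
\]
Here $q^0=s_0$, $q^m=f$, $o^0_j=0$ and $p^0_j=1$ are constants, and the other
terms with superscripts are variables. The width depends only on $k$. We let
$N$ be the least power of two that exceeds the number of variables, the number
of accesses and all the constants.

\paragraph{Step 2. From a script to an order circuit.}
An {\em order circuit over $[N]$} is a sequence of nodes together with a set of
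{\em assertions} $a\le a'$ between nodes. The first $N$ nodes are the constants
$0,\ldots,N-1$. Each later node is either a {\em copy} of an earlier node or a
{\em switch} with two earlier {\em data arguments} $c,c'$. A switch is either
{\em free} or {\em controlled} by a pair $(a,a')$ of earlier nodes. The {\em
size} of the circuit is the number of nodes and assertions.

A {\em setting} declares every switch on or off. It gives each node $z$ a value
$|z|\in[N]$: a constant is its own value, a copy has the value of its original,
and a switch has the value $|c|$ when on and $|c'|$ when off. The setting is
{\em valid} if all assertions hold for these values and each controlled switch
is on exactly when $|a|<|a'|$. A valid setting is thus determined by its free
switches.

A free switch with data arguments $1,0$ is a {\em free bit}. If $z$ is a bit, a
switch controlled by $(0,z)$ computes ``if $z$ then $c$ else $c'$''. Hence a
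constant number of controlled switches can perform a Boolean operation,
duplicate a node, compare two records of bounded length lexicographically, or
exchange them according to a bit. An equality is asserted as two inequalities.

Let $\Sigma$ be any script of width $r$ over $[N]$. Its circuit $C_\Sigma$ has
three parts. The first two use the network of Lemma \ref{sort} on the wires
$0,\ldots,2N-1$.

\begin{enumerate}
\item[(a)] The part $\Gen$ has a free bit $\beta_e$ for each comparator $e$ and
free bits $\tau_1,\ldots,\tau_{2N-1}$. It starts with the vector
$y=(0,1,\ldots,N-1,0,\ldots,0)$ of length $2N$. It goes through the comparators
in order, exchanging the two entries at $e$ if $\beta_e=1$. Next, for
$j=1,\ldots,2N-1$ in turn, it replaces $y_j$ by the current $y_{j-1}$ if
$\tau_j=1$. It then performs the same exchanges in reverse order. The last $N$
entries form the output $x=(x_0,\ldots,x_{N-1})=\Gen(\beta,\tau)$.

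\item[(b)] The part $\Enc$ puts the record $(v,0)$ on wire $v$ and the record
$(x_i,1)$ on wire $N+i$, for $v,i\in[N]$, and sorts lexicographically. Its
output $\Enc(x)=(\beta',\tau')$ consists of the bits $\beta'_e$ telling whether
$e$ made an exchange, and the second fields $\tau'_j$ of the records that end
on the wires $j\ge1$. We assert $(\beta',\tau')=(\beta,\tau)$.

\item[(c)] We identify the variables of $\Sigma$ with some of the $x_i$ and
assert that the remaining $x_i$ are 0. We pad $\Sigma$ at the front with
accesses $\langle\bar0;\,0\to0\rangle$ to length $N$. For $i\in[N]$, access
number $i$ gives the record $(\alpha,i,u,v)$. These records are sorted
lexicographically by the network of Lemma \ref{sort} on $N$ wires. For each
sorted record we assert that its field $u$ equals the field $v$ of the
preceding record if there is one and it has the same address, and equals 0
otherwise.
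\end{enumerate}

We never write $C_\Sigma$ out in full. A {\em presentation} of a circuit
divides the nodes into modules, each an instance of a template. The constants
lie in one module, the {\em centre}, which has a template of its own. Switches
and assertions are specified by the template and refer only to nodes of their
module. The template designates its copy nodes as {\em inputs} and some nodes
as {\em outputs}. A list of links tells which output each input copies, and
every output of every module is copied exactly once. The {\em length} of the
presentation is the total size of the templates plus the number of modules and
links.

For $C_\Sigma$ we use three templates. Each tuple of the network on $2N$ wires
gets a module containing everything attached to its comparators: the bits
$\beta_e$, both passes of $\Gen$, the pass of $\Enc$, and the assertions
$\beta'_e=\beta_e$. Each tuple of the network on $N$ wires gets a module
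containing its comparators. Everything else goes into the centre. A module for
a $K$-tuple has $O(K)$ inputs and outputs, including inputs for 0 and 1. By
duplicating nodes and adding unused inputs in the centre, we arrange that every
output is copied exactly once.

\paragraph{Step 3. From an order circuit to a database.}
Given a presentation of an order circuit, we form two disjoint directed
multigraphs $G_<$ and $G_\le$. Each has two vertices $z^+,z^-$ for every node
$z$. An edge may carry a {\em guard} $\on(z)$ or $\off(z)$. Under a setting, an
edge is {\em active} if it has no guard or its guard is true. There are three
kinds of edges.

\begin{enumerate}
\item[(i)] The unguarded {\em spine} edges form a path through the vertices of
the constants:
\[
\begin{array}{ll}
0^-\to0^+\to1^-\to1^+\to\cdots\to(N-1)^-\to(N-1)^+&\mbox{in }G_<,\\
0^+\to0^-\to1^+\to1^-\to\cdots\to(N-1)^+\to(N-1)^-&\mbox{in }G_\le.
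\end{array}
\]
\item[(ii)] If $z$ is a copy of $c$, both graphs have the unguarded {\em data}
edges $c^+\to z^+$ and $z^-\to c^-$. If $z$ is a switch with data arguments
$c,c'$, both graphs have these two edges with guard $\on(z)$, and the
corresponding two edges for $c'$ with guard $\off(z)$.
\item[(iii)] If $z$ is controlled by $(a,a')$, then $G_<$ has the {\em test}
edge $a^+\to(a')^-$ with guard $\on(z)$, and $G_\le$ has the test edge
$(a')^+\to a^-$ with guard $\off(z)$. For an assertion $a\le a'$, the graph
$G_\le$ has the unguarded test edge $a^+\to(a')^-$.
\end{enumerate}

The following propositional program $\Pi$ says that the active edges contain no
cycle. For a vertex $v$ with entering edges $e_1,\ldots,e_d$, it has atoms
$[v,0],\ldots,[v,d]$, the last of which is also written $[v]$. It also has an
atom $[e]$ for each edge $e$.

\begin{description}
\item[Group 1.] A setting is chosen. For each switch $z$:\\
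(1.1) $\on(z)\leftarrow\neg\off(z)$\\
(1.2) $\off(z)\leftarrow\neg\on(z)$
\item[Group 2.] An edge is cleared if its tail is derived or if it is inactive.
For each edge $e$ leaving a vertex $u$:\\
(2.1) $[e]\leftarrow[u]$\\
(2.2) $[e]\leftarrow\off(z)$, if $e$ has the guard $\on(z)$\\
(2.3) $[e]\leftarrow\on(z)$, if $e$ has the guard $\off(z)$
\item[Group 3.] A vertex $v$ is derived when all its entering edges are
cleared:\\
(3.1) $[v,0]\leftarrow$\\
(3.2) $[v,j]\leftarrow[v,j-1],[e_j]$, for $1\le j\le d$
\item[Group 4.] Every vertex $v$ must be derived:\\
(4.1) $\mathit{bad}(v)\leftarrow\neg[v],\neg\mathit{bad}(v)$
\end{description}

Assign the atoms of a node and of its vertices to the module of that node, and
assign $[e]$ to the module of the vertex that $e$ enters. The only clauses that
can mention two modules are the clauses (2.1) for the data edges of links. In
each graph, exactly one such edge enters $z^+$ if $z$ is an input, exactly one
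enters $z^-$ if $z$ is an output, and none enters any other vertex. We may
therefore number the entering edges in the same way in all instances of a
template. All other clauses of a module then depend only on its template.

We record those clauses once per template by $\mathit{fact}$ and
$\mathit{rule}$, the clauses (2.1) for links by $\mathit{link}$, and the
modules by $\mathit{inst}$. For the circuit $C_\Sigma$ we call the resulting
database $\edb_\Sigma$. When $\Sigma=\Sigma_{M,\sigma,T}$ we call it
$\edb_{M,\sigma,T}$.

\section{Main Results}\label{results}

We begin with the size of the construction.

\begin{proposition}\label{size}
\begin{enumerate}
\item[(1)] For a script $\Sigma$ of fixed width over $[N]$, the database
$\edb_\Sigma$ has $O(N)$ facts and is computable in time $O(N)$, and
$|\gr(\PL,\edb_\Sigma)|=O(N\log N)$.
\item[(2)] For fixed $k$, the script $\Sigma_{M,\sigma,T}$ is computable in
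time $O(\Lambda)$ and has $N=O(\Lambda/\log\Lambda)$.
\end{enumerate}
\end{proposition}
\begin{pf}
(1) The centre has size $O(N)$. Each of the two networks contributes a template
of size $O(K\log K)=O(N)$, with $O(N/K)$ instances and $O(K)$ links per
instance. So the presentation has length $O(N)$, and by Lemma \ref{sort} it is
computable in time $O(N)$. The circuit has size $O(N\log N)$. Step 3 produces
$O(1)$ vertices and edges per node or assertion, and $O(1)$ clauses per vertex
or edge. It is carried out once for each template and each link.

(2) Suppose $T\ge\mu^{16}$. A row of $\mathit{Step}_\ell$ is determined by $w$,
the $o_j$ and the $u_{j,i}$. Since $b^k\le2^{kb}\le\mu^b$ and
$(|\Gamma|+1)^k\le\mu^2$, there are at most
\[
\mu^b\cdot b^k\cdot(|\Gamma|+1)^{3kb}\le\mu^{8b}\le\sqrt T
\]
candidates, each of which is examined in time $O(b)$. All codes are
$O(m+\sqrt T)$, and the rest of the script has $O(m)$ accesses and variables.
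Hence $N=O(m+\sqrt T)=O(T\log\mu/\log T)$. This is $O(\Lambda/\log\Lambda)$
because $\Lambda\le2T\log T$.

If $T<\mu^{16}$, then $\mathit{Step}_1$ has one row per instruction, and
$N=O(T+\mu)=O(\Lambda/\log\mu)$. In this case $\log\Lambda=O(\log\mu)$, and the
bound follows again. In both cases the input is packed into blocks in time
$O(T)$.
\end{pf}

\begin{theorem}\label{main}
Let $M$ be a nondeterministic $k$-tape machine, let $\sigma$ be an input, and
let $T\ge\max(1,|\sigma|)$. Put $E=\edb_{M,\sigma,T}$. The stable models of
$E\cup\PL$ are in one-to-one correspondence with the valid runs of length $T$
of $M$ on $\sigma$, and
\[
|E|=O(\Lambda/\log\Lambda),\qquad|\gr(\PL,E)|=O(\Lambda).
\]
Given $M$, $\sigma$ and $T$, the database and both directions of the
correspondence are computable in time $O(\Lambda)$. The constants depend only
on $k$. In particular, for a fixed machine there are $O(T/\log T)$ facts and
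$O(T)$ ground clauses.
\end{theorem}
\begin{pf}
The sizes and the time needed for $E$ are given by Proposition \ref{size}. We
obtain the correspondence from four claims. Claim 2 holds for every script, and
Claims 3 and 4 hold for every order circuit.

\medskip\noindent
{\em Claim 1. Reading off $w^1\cdots w^m$ is a bijection from the solutions of
$\Sigma_{M,\sigma,T}$ to the valid runs.}

We argue by induction on the phases. Suppose that $w^1\cdots w^{t-1}$ is
executable, and that the memory and the terms $q^{t-1},p^{t-1}_j,o^{t-1}_j$
describe the configuration reached. This is so for $t=1$. We have
$1\le p^{t-1}_j\le t\le m$. The table $\mathit{Move}$ forces
$a^t_{j,i}=p^{t-1}_j+i$. The tape addresses of the phase are therefore
distinct, and its accesses force the $u^t_{j,i}$ to be the true contents of the
windows.

The $\mathit{Step}$ condition now holds exactly when $w^t$ is executable, with
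block 0 present, and $q^t,o^t_j,d^t_j,v^t_{j,i}$ describe its effect. A head
cannot enter block 0 before the last step of the phase, since it would then
have to read $\#$. It cannot enter at the last step, since $\mathit{Move}$
requires $p^t_j=p^{t-1}_j+d^t_j\ge1$. So the admissible values for the
variables of phase $t$ correspond one-to-one to the continuations of the
computation by $\ell_t$ steps, and they restore the inductive hypothesis. In
the last phase, the constant $q^m=f$ selects the continuations that accept.

\medskip\noindent
{\em Claim 2. Reading off the values of the variables is a bijection from the
valid settings of $C_\Sigma$ to the solutions of $\Sigma$.}

We first show that $\Gen(\Enc(x))=x$ for every $x\in[N]^N$. Given the bits
$\Enc(x)$, the first pass of $\Gen$ permutes its vector exactly as $\Enc$
permutes the records. So the value $v$ arrives at the sorted position of
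$(v,0)$. In sorted order, $(v,0)$ is followed immediately by all the records
$(v,1)$. The copying pass therefore leaves at every position the first field of
the record sorted to that position. The reverse pass undoes the permutation and
delivers $x_i$ to wire $N+i$.

The assertions of (b) say that $(\beta,\tau)=\Enc(\Gen(\beta,\tau))$. If they
hold, the free bits are determined by the output $x$. Conversely, for every $x$
the bits $\Enc(x)$ satisfy them and produce $x$. Thus (a) and (b) generate each
member of $[N]^N$ exactly once.

Part (c) has no free switches. After sorting, the accesses to each address are
consecutive and in their original order. Its assertions therefore say that the
first access to an address finds 0, that each later access finds the value last
written there, and that the unused $x_i$ are 0. This proves the claim.

\medskip\noindent
{\em Claim 3. A setting is valid if and only if the active edges of $G_<$ and
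$G_\le$ contain no cycle.}

Let $\prec$ be $<$ or $\le$. Call a test edge $a^+\to c^-$ of $G_\prec$ {\em
correct} if $|a|\prec|c|$. By (iii), a setting is valid exactly when all active
test edges are correct. By (i), for constants $u$ and $v$,
\begin{equation}\label{spine}
u^+\mbox{ precedes }v^-\mbox{ on the spine of }G_\prec
\quad\Longleftrightarrow\quad u\prec v .
\end{equation}
Active data edges join nodes of equal value. Moreover, if $|z|=v$, then tracing
the value of $z$ back to its constant gives paths of active data edges from
$v^+$ to $z^+$ and from $z^-$ to $v^-$.

Suppose that an active test edge $a^+\to c^-$ is incorrect, and put $u=|a|$ and
$v=|c|$. There is an active path from $u^+$ through this edge to $v^-$. By
(\ref{spine}), the spine leads from $v^-$ back to $u^+$. So there is a cycle.

Suppose instead that all active test edges are correct. The data and test edges
alone contain no cycle. Indeed, they all point forward when we list the
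vertices $z^+$ in the order of the circuit and then the vertices $z^-$ in the
reverse order. An active cycle must therefore meet the spine. Cut it at the
spine vertices. Each piece is a spine edge or a path of data and test edges.

Consider a piece of the second kind. For a constant $v$, no data or test edge
leaves $v^-$ or enters $v^+$. So the piece runs from $u^+$ to $v^-$ for some
constants $u,v$. Data edges preserve the sign and test edges change it from $+$
to $-$, so the piece contains exactly one test edge $a^+\to c^-$. Then $|a|=u$
and $|c|=v$. Correctness gives $u\prec v$, and by (\ref{spine}) the piece ends
later on the spine than it begins. The same is true of a spine edge. Hence the
pieces cannot close up into a cycle.

\medskip\noindent
{\em Claim 4. Reading off the atoms $\on(z)$ and $\off(z)$ is a bijection from
the stable models of $\Pi$ to the settings with no active cycle.}

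For a setting $s$, let $X_s$ be the least model of Groups 2 and 3 together with
the facts $\on(z)$ or $\off(z)$ that describe $s$. Let $X$ be a stable model.
It contains no atom $\mathit{bad}(v)$, because the reduct would then have no
clause for that atom. By (4.1) it contains every $[v]$. By Group 1 it describes
a setting $s$, and its reduct is the Horn program defining $X_s$. So $X=X_s$.
Conversely, if $X_s$ contains every $[v]$, then its reduct is that same Horn
program, and $X_s$ is stable.

In the Horn program, $[v]$ can be derived exactly when $[u]$ has already been
derived for every active edge $u\to v$. If there is no active cycle, all these
atoms are derived in topological order. If there is an active cycle, none of
its vertices can be the first to be derived. This proves the claim.

\medskip
The stable models of $E\cup\PL$ are those of $\Pi$, written with the predicate
$\holds$ and enlarged by $E$ and the atoms for $\top$. The four claims
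therefore give the required bijection.

To decode a stable model, we expand the presentation, order the nodes
topologically, evaluate them under the setting, and unpack the $w^t$. To encode
a valid run, we simulate it to obtain $x$, compute the free bits $\Enc(x)$, and
evaluate the circuit to obtain the setting. The corresponding stable model of
$\Pi$ consists of this setting and all heads of Groups 2 and 3. Each direction
takes time $O(\Lambda)$, since $T+N\log N=O(\Lambda)$.
\end{pf}

\begin{corollary}
Suppose that the solutions of an instance $\sigma$ of length $n$ are the
strings $y$ for which a fixed deterministic multitape machine accepts
$(\sigma,y)$. Suppose also that, whenever it accepts, both $|y|$ and its
running time are at most a polynomial $p(n)\ge n$. Then $\PL$ solves this
search problem uniformly, with $O(p(n))$ ground clauses and exactly one stable
model for each solution.
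\end{corollary}
\begin{pf}
Let $M$ write an arbitrary string $y$ on a separate tape, rewind, and run the
verifier. For a suitable $T=O(p(n))$ it has exactly one valid run for each
solution. Apply Theorem \ref{main}.
\end{pf}

Neither size bound of Theorem \ref{main} can be lowered, whichever program is
used.

\begin{proposition}\label{lower}
Fix any $\DL$ program $P$. Suppose that each triple $M,\sigma,T$ is assigned a
database $E$ such that $E\cup P$ has as many stable models as there are valid
runs.
\begin{enumerate}
\item[(1)] There are one-tape machines with arbitrarily large $\mu$ for which
$|\gr(P,E)|=\Omega(\Lambda)$ whenever $T\ge\mu$, with an absolute constant.
\item[(2)] There is a one-tape machine such that, for every large $T$, some
input requires $|E|=\Omega(T/\log T)$.
\end{enumerate}
\end{proposition}
\begin{pf}
(1) Take a machine with $\gamma\ge2$ tape symbols which, in state $s_0$, may
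write any symbol, does not move, and may remain in $s_0$ or enter $f$. It has
$\mu=O(\gamma^2)$ and at least $\gamma^T$ valid runs. A stable model is a set
of heads of clauses, so $|\gr(P,E)|\ge T\log\gamma=\Omega(\Lambda)$.

(2) Take a machine which overwrites its binary input $\sigma$ from left to
right by an arbitrary binary string $\rho$, and enters $f$ at the first blank
if $\rho$ is lexicographically smaller than $\sigma$. For $|\sigma|=T-1$, the
number of valid runs is the binary value of $\sigma$. So $2^{T-1}$ different
numbers of stable models occur. Renaming constants that do not occur in $P$
preserves this number. Up to such renaming there are only $2^{O(h\log h)}$
databases with at most $h$ facts. If $h$ facts always suffice, then
$h\log h=\Omega(T)$.
\end{pf}

For the program of \cite{mr03}, the stable models coincide with the {\em
supported} models, that is, the fixed points of the one-step provability
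operator. This fails for $\PL$. Every setting, valid or not, becomes a
supported model of $\Pi$ when all heads of Groups 2 and 3 are added. All the
checking is done by the requirement that derivations be well founded, and this
is why our construction does not yield a linear-size propositional formula.

We turn to other machines. A {\em nondeterministic RAM} has a finite program, a
fixed number of registers holding $\omega$-bit words, and a memory of words
addressed by words. Registers and memory are initially zero, except for an
input in the first memory cells. The instructions are assignment, load, store,
addition, subtraction and multiplication modulo $2^\omega$, division with
remainder (a zero divisor being read as 1), bitwise Boolean operations, jumps
on comparisons, guessing an arbitrary word, and acceptance, after which the
machine idles.

\begin{theorem}\label{ram}
Fix a nondeterministic RAM and a constant $c$. Given $R\ge2$, a word length
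$\omega\le c\log R$ and an input of at most $R$ words, one can compute in time
$O(R)$ a database $E$ with $|E|=O(R)$ and $|\gr(\PL,E)|=O(R\log R)$, such that
the stable models of $E\cup\PL$ correspond one-to-one to the computations that
accept within $R$ steps. Both directions are computable in time $O(R\log R)$.
\end{theorem}
\begin{pf}
By Proposition \ref{size}(1) and Claims 2--4, it suffices to give a script of
bounded width, with $N=O(R)$, whose solutions are these computations. Split
words and the program counter into $O(1)$ digits of
$\max(1,\lfloor(\log R)/3\rfloor)$ bits. A function of at most three digits has
a table of $O(R)$ rows. Comparison, conditional selection, bitwise operations,
and schoolbook addition, subtraction and multiplication each take $O(1)$
lookups in a fixed number of such tables, with a new variable for the result of
each lookup. For the division of $x$ by $y\ge1$, we introduce variables for the
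digits of $q$ and $z$ and check $x=qy+z$ and $z<y$ over the integers. This
determines them uniquely.

The script loads the tables and the input, and then describes $R$ steps. We let
every step access one memory word: an instruction other than load or store
reads word 0 and writes it back. We also let every step have a guessed word,
which is required to be 0 unless the instruction is a guess. Tables restrict
the guessed digits to their range.

A step computes the address from the program counter and the registers. It
performs one access for each digit of the memory word, the script address
consisting of a tag for that digit and the digits of the RAM address. The word
written, the new registers and the new program counter are obtained by
computing the results of all instructions of the fixed program and selecting by
the program counter. The last program counter is required to be accepting. Each
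step uses $O(1)$ variables and accesses, and the guessed words determine all
other variables. So solutions and accepting computations correspond one-to-one.
\end{pf}

The machines in Proposition \ref{lower}(1) make a choice at every step. Call a
step {\em branching} if more than one instruction applies. In the one-tape
model of \cite{mr03}, limits on branching and space allow a ground program that
is smaller than the run it describes. The proof uses Hennie's crossing
sequences \cite{he65} and the classical device of cutting the tape where
crossings are few \cite{pa72}.

\begin{theorem}\label{onetape}
Fix a nondeterministic one-tape machine $M$. Given $\sigma$, $S$ and $T$ with
$\max(2,|\sigma|)\le S\le T$, one can compute in time $O(S+T/\log T)$ a
database $E$ with
\[
|\gr(\PL,E)|=O(S+T/\log T),
\]
such that the stable models of $E\cup\PL$ correspond one-to-one to the valid
runs of length $T$ that stay in the first $S$ cells and have at most $S$
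branching steps. The run can be decoded in time polynomial in $T$.
\end{theorem}
\begin{pf}
Modify $M$ so that from $f$ it passes, without moving, to a new state $f'$ in
which it walks off the left end of the tape. Regard a computation as beginning
with an entry into cell 0 from the left in state $s_0$. A {\em tour} is a
computation that stays in the first $S$ cells until it leaves to the left in
state $f'$. The runs in question correspond to the tours with at most $S$
branching steps and at most $T$ steps from states other than $f,f'$. Call these
tours {\em admissible}.

Let $b=\max(1,\lfloor\varepsilon\log T\rfloor)$, where $\varepsilon>0$ is a
small constant depending on $M$. For $o\in[b]$, cut the tape to the left of
each cell $x$ with $0<x<S$ and $x\equiv o\pmod b$. This gives at most $S/b+2$
blocks of at most $b$ cells. The {\em offset} of a tour is the least $o$ that
minimizes the number of crossings of cuts. An admissible tour makes at most
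$2T$ moves, so for its offset there are at most $2T/b$ crossings.

The {\em history} of a block lists its {\em events} in order of time. These are
the entries and exits of the head, each with its side and state, and the
instructions chosen at branching steps inside the block. There are $O(1)$
possible events. For its offset, an admissible tour has $O(S+T/b)$ events in
all.

A {\em local configuration} consists of the contents of a block and either the
side on which the head is outside, or the state and position of the head. We
allow a position just past either end, meaning that an exit is due. An event
leads to at most one next local configuration. If the head is outside, the
event must be an entry from that side. Otherwise we run the machine until an
exit or a branching step is due, and the event must be that exit or an
applicable instruction. If the machine gets stuck or loops, which is detected
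in $2^{O(b)}$ steps, no event is possible. A list of events is {\em consistent}
if it leads from the initial contents, with the head outside on the left, to a
configuration with the head again outside on the left.

For fixed $o$, tours correspond one-to-one to the families of consistent lists,
one per block, that satisfy the following boundary conditions. Neighbouring
blocks list the same sequence of states on their common boundary, the left end
of the tape has the sequence $(s_0,f')$, and the right end has the empty
sequence. Indeed, the histories of a tour form such a family and determine the
tour. Conversely, given a family, run the machine and take each choice from the
list of the current block. By induction it reproduces a prefix of every list,
since at a crossing the boundary condition supplies the matching entry in the
neighbouring list. The lists are finite and none ends with the head inside, so
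the machine eventually leaves the tape to the left in state $f'$. At that
moment, any further event of a block would be an entry from the left. The
boundary conditions exclude this for the first block, then for the second, and
so on. Thus all the lists are exhausted.

We now describe a RAM. Its input contains $S$, $T$, $b$, the packed string
$\sigma$, the powers of two needed for shifts, and a table indexed by a local
configuration and a list of at most $b$ events. An entry gives the resulting
configuration, if any, and the packed state sequences on the two boundaries. It
also gives the number of branching steps, the number of steps from states other
than $f,f'$, and the number of crossings of the left edge of each cell. For
small $\varepsilon$ the table occupies $O(\sqrt T)$ words of $O(\log T)$ bits
and is computable in time $O(\sqrt T)$.

The RAM guesses $o$ and treats the blocks from left to right. It guesses each
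history in pieces of exactly $b$ events followed by one shorter, possibly
empty, piece, and it rejects guessed words that are not proper codes. With
$O(1)$ operations per piece it looks up the new configuration, compares the
left boundary states with those stored for the previous block, and stores the
right boundary states. In this way it verifies consistency and the boundary
conditions.

It also counts how often each table entry is used, separately for the first
block and for the others, all of which begin at cells congruent to $o$. From
these counts it computes, in $O(\sqrt T)$ steps, the two totals that define
admissibility and the number of crossings for each residue modulo $b$. It
accepts if the tour is admissible and $o$ is its offset.

Each admissible tour thus gives exactly one accepting computation, and there
are no others. These computations end within
$R=\Theta(S/b+T/b^2+\sqrt T)$ steps, and the words have $O(\log R)$ bits. Since
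$R\log R=O(S+T/\log T)$, Theorem \ref{ram} completes the proof.
\end{pf}

Finally, in \cite{mr03} each executed instruction appears as an atom, whereas
Theorem \ref{main} recovers it by a linear time computation. Such atoms can be
added at a small cost.

\begin{proposition}\label{visible}
Fix a multitape machine $M$, and let $T\ge\max(4,|\sigma|)$ and $g\le T$. There
is a database, computable in polynomial time, for which $\PL$ has
$O(T+g\log\log T)$ ground clauses and one stable model for each valid run, with
the following property. For each step $t\le g$ and each instruction $\iota$, a
designated atom holds exactly when the run executes $\iota$ at step $t$.
\end{proposition}
\begin{pf}
Let $n=2^d\le N$ and $\varphi:[n]\to[N]$. Build $\Enc$ and $\Gen$ with $n$ in
place of $N$, start $\Gen$ from
$(\varphi(0),\ldots,\varphi(n-1),0,\ldots,0)$, and give it the bits $\Enc(x)$
in place of free bits. By the argument of Claim 2, its output is
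$(\varphi(x_i))_{i\in[n]}$. So $O(d2^d)$ controlled switches apply $\varphi$ to
$2^d$ numbers of $d$ bits. Working in batches, we can split $h$ such numbers
into their upper and lower halves with $O(hd+d2^d)$ controlled switches.

Take $b$ as in Step 1. If $T<\mu^{16}$, each $w^t$ is already one instruction.
Otherwise let $D$ be the least power of two with $D\ge b\lceil\log\mu\rceil$.
Then $D=O(b)$ and $2^D\le\mu^{4b}\le\sqrt T\le N$. Starting from
$w^1,\ldots,w^{\lceil g/b\rceil}$, split all numbers in half for
$d=D,D/2,\ldots,2$. There are $O(\log\log T)$ rounds. Each handles
$\lceil g/b\rceil D/d$ numbers and costs $O(g+\sqrt T\log T)$ switches. At the
end the bits of the first $g$ instructions are available as nodes.

In either case, $O(1)$ further controlled switches for each pair $t,\iota$
yield a switch $z$ that is on exactly when $\iota$ is executed at step $t$. Put
all new nodes in the centre and apply Step 3. We have added no free switches
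and no assertions, so every valid setting extends uniquely. The atoms $\on(z)$
are as required.
\end{pf}

In particular, the ground program remains linear when the first
$T/\log\log T$ steps are displayed in this way. We do not know whether all $T$
steps can be displayed in linear size. We also leave open whether $o(T)$
clauses, computed in polynomial time, suffice for multitape machines when only
the existence of an accepting computation has to be preserved; Proposition
\ref{lower} does not apply to that question.

\begin{thebibliography}{99}\small
\bibitem{aks83} M. Ajtai, J. Koml\'os and E. Szemer\'edi. Sorting in $c\log n$
parallel steps. {\em Combinatorica} 3:1--19, 1983.
\bibitem{co88} S. A. Cook. Short propositional formulas represent
nondeterministic computations. {\em Information Processing Letters}
26:269--270, 1988.
\bibitem{eflp03} T. Eiter, W. Faber, N. Leone and G. Pfeifer. Computing
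preferred answer sets by meta-interpretation in answer set programming. {\em
Theory and Practice of Logic Programming} 3:463--498, 2003.
\bibitem{gjr14} M. Gebser, T. Janhunen and J. Rintanen. Answer set programming
as SAT modulo acyclicity. In {\em Proc. ECAI}, 351--356, 2014.
\bibitem{gl88} M. Gelfond and V. Lifschitz. The stable model semantics for
logic programming. In {\em Proc. ICLP/SLP}, 1070--1080, 1988.
\bibitem{gr90} E. Grandjean. A nontrivial lower bound for an NP problem on
automata. {\em SIAM Journal on Computing} 19:438--451, 1990.
\bibitem{gs89} Y. Gurevich and S. Shelah. Nearly linear time. In {\em Logic at
Botik}, LNCS 363, 108--118, 1989.
\bibitem{he22} M. Hecher. Treewidth-aware reductions of normal ASP to SAT -- Is
normal ASP harder than SAT after all? {\em Artificial Intelligence} 304:103651,
2022.
\bibitem{he23} M. Hecher. Characterizing structural hardness of logic programs:
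What makes cycles and reachability hard for treewidth? In {\em Proc. AAAI},
2023. arXiv:2301.07472.
\bibitem{he65} F. C. Hennie. One-tape, off-line Turing machine computations.
{\em Information and Control} 8:553--578, 1965.
\bibitem{hpv75} J. Hopcroft, W. Paul and L. Valiant. On time versus space and
related problems. In {\em Proc. FOCS}, 57--64, 1975.
\bibitem{kps26} A. Krapivin, B. Przybocki and B. Subercaseaux. The CNF encoding
complexity of Boolean functions. arXiv:2611.05614, 2026.
\bibitem{le85} F. T. Leighton. Tight bounds on the complexity of parallel
sorting. {\em IEEE Transactions on Computers} C-34:344--354, 1985.
\bibitem{mr03} V. W. Marek and J. B. Remmel. On the expressibility of stable
logic programming. {\em Theory and Practice of Logic Programming} 3:551--567,
2003. arXiv:cs/0312053.
\bibitem{mt99} V. W. Marek and M. Truszczy\'nski. Stable models and an
alternative logic programming paradigm. In {\em The Logic Programming Paradigm:
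A 25-Year Perspective}, 375--398. Springer, 1999.
\bibitem{ni99} I. Niemel\"a. Logic programs with stable model semantics as a
constraint programming paradigm. {\em Annals of Mathematics and Artificial
Intelligence} 25:241--273, 1999.
\bibitem{pa72} M. S. Paterson. Tape bounds for time-bounded Turing machines.
{\em Journal of Computer and System Sciences} 6:116--124, 1972.
\bibitem{pf79} N. Pippenger and M. J. Fischer. Relations among complexity
measures. {\em Journal of the ACM} 26:361--381, 1979.
\bibitem{ro91} J. M. Robson. An $O(T\log T)$ reduction from RAM computations to
satisfiability. {\em Theoretical Computer Science} 82:141--149, 1991.
\bibitem{sch95} J. S. Schlipf. The expressive powers of the logic programming
semantics. {\em Journal of Computer and System Sciences} 51:64--86, 1995.
\bibitem{sc78} C. P. Schnorr. Satisfiability is quasilinear complete in NQL.
{\em Journal of the ACM} 25:136--145, 1978.
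\bibitem{ss26} C. Strassle and B. Subercaseaux. Simulating nondeterministic
Turing machines in subexponential deterministic time. arXiv:2611.11832, 2026.
\bibitem{th78} C. D. Thompson. Generalized connection networks for parallel
processor intercommunication. {\em IEEE Transactions on Computers}
C-27:1119--1125, 1978.
\end{thebibliography}

\end{document}
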